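# A Parallel Local-Ratio Theorem, and a 2-Approximation for Weighted Feedback Vertex Set in NC

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bar-Yehuda's generic r-approximation for covering problems makes up to n weight reductions, one after another. We show that O(log² n) rounds of reductions give the same ratio r, under two additional conditions. The reduction rates must be polynomially bounded and *steady*, meaning that no element's rate ever grows by more than a constant factor. The effectiveness inequality must also have a specified *slack*.

The idea is that an element whose remaining weight is too small for the next round stakes that weight in a fair bet. The slack absorbs the winnings of the elements left out of the cover, and the bets can be derandomized.

We obtain a deterministic NC 2-approximation for weighted Feedback Vertex Set. We also obtain a deterministic NC r-approximation for weighted Vertex Cover in hypergraphs of rank r, where r need not be bounded. Randomized versions achieve these ratios in expectation with nearly linear work.

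**Keywords:** Approximation Algorithm, Local Ratio, Parallel Algorithm, Covering Problems, Set Cover, Feedback Vertex Set, Derandomization.

## 1 Introduction

Building on Bar-Yehuda and Even [3] and on Bafna, Berman and Fujito [1], Bar-Yehuda [2, Theorem 14] gave a generic r-approximation for covering problems. It subtracts an r-effective weight function until one more weight vanishes, recurses, and then discards redundant elements one by one. Both halves of this algorithm are sequential.

For Vertex Cover and Feedback Vertex Set the ratio is 2. No smaller constant is possible under the Unique Games Conjecture [15], and a recent preprint gives NP-hardness [18]. We improve the theorem in a different respect: we keep its ratio and reduce its depth from linear to polylogarithmic.

Losing a factor 1+η makes this easier, since small remaining weights can then be written off. However, the number of rounds grows like 1/η, so the loss cannot be removed by making η polynomially small. We replace the write-offs by fair bets. The difficulty is that losers of bets enter the cover, so the outcome is biased against us. This bias equals, in expectation, the winnings of the elements outside the cover. We keep those winnings small enough to charge them to slack in the effectiveness inequality.

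Our theorem needs more hypotheses than that of [2]. We verify them for Vertex Cover, Set Cover, covering integer programs and Feedback Vertex Set. The last of these requires a new weight function. The Steiner Forest weight function of [2] is not steady, and we make no claim about that problem.

### 1.1 Parallel Algorithms Overview

For weighted Vertex Cover in hypergraphs of rank r with m edges, Khuller, Vishkin and Young [16] achieve ratio r/(1−η) in parallel time O(r log² m log(1/η)). Koufogiannakis and Young [17] achieve ratio exactly 2 for graphs in RNC. They also achieve ratio r in O(log² m) distributed rounds, a measure that does not count local computation. Ben-Basat et al. [5] achieve ratio r in O(r log n) distributed rounds. Our parallel time has no factor r.

The 2-approximations for Feedback Vertex Set [1, 4, 10], including the recent iterative rounding algorithm [8], are sequential. We know of no earlier NC or RNC algorithm with ratio 2. The parallel complexity of finding an inclusion-minimal feedback vertex set was studied by Chen and He [9], and Windsor [20] placed that problem in NC. We include a proof of the version we need, which has nearly linear work when randomized.

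Several ingredients come from earlier work. Geometrically growing steps are standard in parallel covering; see, e.g., [6]. Fair random choices in place of weight reductions go back to Pitt, as analyzed in [2, Section 5]. Our degree counting follows [4, 10], and the special treatment of almost disjoint cycles follows [1]. The derandomization uses pairwise independence, as in Luby [19], and is related to the small sample spaces of Karger and Koller [13].

### 1.2 Definitions

A *covering problem* consists of a set X of n elements, a monotone function f : 2^X → {0,1} with f(X) = 1, and nonnegative rational weights ω. A set C with f(C) = 1 is a *cover*. For any function δ on X we write δ(C) = Σ_{x∈C} δ(x). The least δ-weight of a cover is OPT(δ), and C\* denotes an optimum cover for ω.

Let β be the least b ≥ 0 for which {x : ω(x) ≤ b} is a cover. It can be found by sorting and O(log n) evaluations of f. If β = 0 this cover is optimal, so assume β > 0. Every cover contains an element of weight at least β.

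A *scheme* consists of two procedures.

- **Select** takes a non-cover Z. It returns a function δ_Z : X → {0} ∪ [1, Λ] that vanishes on Z and has OPT(δ_Z) > 0.
- **Remove** takes a chain Z₁ ⊆ … ⊆ Z_{m+1} in which only the last set is a cover. It returns a cover C ⊆ Z_{m+1}.

The scheme is *r-effective* if, for every such chain and every δ = δ_{Z_j} with j ≤ m,

$$\delta(C)\le r\cdot \mathrm{OPT}(\delta).$$

This is the inequality that minimal-r-effective functions and the removal loop supply in [2]. Our two further conditions involve an integer K ≥ 2 and a number Θ ≥ 0.

1. The scheme is *steady* if δ_{Z′}(x) ≤ K·δ_Z(x) for all x and all non-covers Z ⊆ Z′.
2. It is *r-effective with slack* if the preceding inequality can be strengthened to

$$\delta(C)+\frac1K\Big(1+\Theta\,\big|\{x\in C:\delta(x)>0\}\big|+\delta\big(\{x\notin C:\delta(x)\ge\Theta\}\big)\Big)\le r\cdot\mathrm{OPT}(\delta).\tag{1}$$

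Time and work refer to a CREW PRAM with unit-cost arithmetic. In our applications all numbers have polynomial length, so the claims of membership in NC also hold in the bit model. Sorting, prefix sums, connected components, spanning forests and Euler tours take polylogarithmic time and nearly linear work [12].

### 1.3 Overview

Section 2 introduces the rounds, with a small loss in the ratio. Section 3 removes the loss by randomization. Sections 4 and 5 construct schemes for covering integer programs and for Feedback Vertex Set. Section 6 gives the deterministic generic algorithm and its consequences.

## 2 First Technique: Write Off Small Weights

Fix θ > 0 and 0 < t₁ < β/Λ. Put t₀ = 0, t_{j+1} = (1+θ)t_j for j ≥ 1, and ε_j = t_j − t_{j−1}. The algorithm maintains residual weights ρ.

**Algorithm Rounds** (X, f, ω)

> Set ρ(x) = ω(x) if ω(x) ≥ Λt₁, and ρ(x) = 0 otherwise
> For j = 1, 2, …
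> &emsp;Z_j = {x : ρ(x) = 0}
> &emsp;If Z_j is a cover, return Remove(Z₁, …, Z_j)
> &emsp;δ_j = Select(Z_j)
> &emsp;For every x in parallel
> &emsp;&emsp;ρ(x) = ρ(x) − ε_j δ_j(x)
> &emsp;&emsp;s_j(x) = Kθ t_j δ_j(x)
> &emsp;&emsp;If 0 < ρ(x) < s_j(x), *settle* x: set ρ(x) to either 0 or s_j(x)

The rule for settling is specified below. Since Λt₁ < β, the set Z₁ is not a cover. Let m be the number of rounds in which Select is called. Define the *load* ℓ_j(x) = Σ_{i≤j} ε_i δ_i(x), and put ℓ = ℓ_m.

**Lemma 1:** *For a steady scheme and any settling rule:*

1. *No residual weight becomes negative, and a zero residual weight stays zero.*
2. *s_j(x) ≤ K²θ·ℓ_j(x).*
3. *For every j ≤ m, some x with ω(x) ≤ β has ℓ_j(x) ≥ t_j.*

**Proof:**

1. An element of Z_j has δ_j(x) = 0, so it is not changed. Any other element begins round 1 with weight at least Λt₁ ≥ ε₁δ₁(x). It begins round j > 1 with weight at least s_{j−1}(x) = Kε_j δ_{j−1}(x) ≥ ε_j δ_j(x).
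2. Steadiness gives ℓ_j(x) ≥ t_j δ_j(x)/K.
3. Since OPT(δ_j) > 0, the cover {x : ω(x) ≤ β} contains an x with δ_j(x) > 0. By steadiness, δ_i(x) is positive, and hence at least 1, for every i ≤ j. □

**Theorem 2:** *Given a steady r-effective scheme and 0 < η < 1, a (1+2η)r-approximation can be found with O(K²η⁻¹ log(2nΛ/η)) rounds and one call to Remove.*

**Proof:** Take θ = η/K² and t₁ = ηβ/(nΛ), and always settle to 0. Then ℓ_j ≤ ω, so Lemma 1(3) gives t_j ≤ β. This bounds the number of rounds.

The initial write-offs total at most ηβ. By Lemma 1(2), a later write-off at x is at most ηℓ(x). Also ℓ(C) ≤ rℓ(C\*) by effectiveness. Therefore

$$\omega(C)\le(1+\eta)\ell(C)+\eta\beta\le(1+2\eta)\,r\cdot\mathrm{OPT}(\omega).\qquad\square$$

## 3 Bet Instead of Writing Off

From now on the scheme is steady and r-effective with slack. Set

$$P=8Kn\Lambda^2,\qquad \theta=\frac1{K^3\lceil\log_2P\rceil},\qquad t_1=\frac\beta P.$$

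Each element has a counter Π(x), initially 1, which records how lucky it has been. Round j uses one number ξ_j ∈ [0,1), shared by all elements.

**Procedure Settle** (x)

> Let p = ρ(x)/s_j(x)
> (a) If δ_j(x) < KΘ, set ρ(x) = 0
> (b) Else if Π(x) > pP, set ρ(x) = 0
> (c) Else *bet*:
> &emsp;If ξ_j < p, set ρ(x) = s_j(x) and Π(x) = Π(x)/p
> &emsp;Otherwise set ρ(x) = 0 and Π(x) = 0

Rule (b) keeps Π(x) ≤ P. Let g(x) be the net change in ρ(x) caused by bets. Let a(x) be the amount written off, either initially or by rule (a) or (b). At the end of each round j, the current values satisfy

$$\omega(x)+g(x)=\ell_j(x)+a(x)+\rho(x).\tag{2}$$

**Lemma 3:** *For every choice of the numbers ξ_j:*

1. *If the most recent bet of x was in round k, then g(x) ≤ ℓ_k(x)/K.*
2. *The algorithm stops, with β/(2Λ) ≤ t_m ≤ 2β. In particular, m = O(K³ log² P) and s_j(x) ≤ Λβ.*

**Proof:**

1. A bet won in round i ≤ k gains (1−p)s_i(x), which is at most ln(1/p)·K²θℓ_k(x). The product of 1/p over all bet wins of x is at most P. Hence g(x) ≤ K²θ ln P·ℓ_k(x) ≤ ℓ_k(x)/K.

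2. By (2) and part 1, ℓ_j(x) ≤ 2ω(x). Lemma 1(3) now gives t_j ≤ 2β in every round, so (1+θ)^{m−1} ≤ 2P. Also s_j(x) ≤ 2KθΛβ ≤ Λβ.

   For the lower bound, take x ∈ Z_{m+1} with ω(x) ≥ β. It was not written off initially. An element suffers at most one write-off or lost bet, because either event sets its weight to zero.   Thus a(x) − g(x) is at most one of the values s_j(x), and Lemma 1(2) bounds this by ℓ(x). By (2), β ≤ 2ℓ(x) ≤ 2Λt_m. □

**Theorem 4 (The Parallel Local-Ratio Theorem):** *Let the scheme be steady and r-effective with slack. For every choice of the numbers ξ_j, the returned cover C satisfies*

$$\omega(C)\le r\cdot\mathrm{OPT}(\omega)+r\,g(C^*)-g(X)+\frac{\beta}{8K\Lambda}\Big(\frac{\Pi(X)}n-4\Big).\tag{3}$$

*If the ξ_j are independent and uniform, then Exp[ω(C)] ≤ r·OPT(ω).*

**Proof:** Define

$$\tau(x)=\sum_{j:\,\delta_j(x)>0}\varepsilon_j,\qquad h(x)=\sum_{j:\,\delta_j(x)\ge\Theta}\varepsilon_j\delta_j(x).$$

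Multiply inequality (1) for δ_j by ε_j, use OPT(δ_j) ≤ δ_j(C\*), and sum over j. This gives

$$\ell(C)+\frac1K\big(t_m+\Theta\,\tau(C)+h(X\setminus C)\big)\le r\,\ell(C^*).\tag{4}$$

We charge the winnings and the write-offs as follows.

*Winnings.* If x last bet in round k, then δ_k(x) ≥ KΘ. By steadiness, δ_i(x) ≥ Θ for all i ≤ k, so h(x) ≥ ℓ_k(x). Lemma 3(1) gives g(x) ≤ h(x)/K. This is also true for an element that never bets.

*Rule (a).* If it applies to x in round j, then δ_j(x) > 0, and so τ(x) ≥ t_j. The amount written off is less than s_j(x) ≤ K²θΘt_j ≤ Θτ(x)/K.

*Rule (b).* The amount written off is p·s_j(x) ≤ ΛβΠ(x)/P, and Π(x) never changes again. An initial write-off obeys the same bound, with Π(x) = 1.

Consequently,

$$a(C)+g(X\setminus C)\le\frac1K\big(\Theta\,\tau(C)+h(X\setminus C)\big)+\frac{\Lambda\beta}{P}\,\Pi(X).\tag{5}$$

The final residual weights vanish on C, so

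$$
\begin{aligned}
\omega(C)&=\ell(C)+a(C)+g(X\setminus C)-g(X)&&\text{[by (2)]}\\
&\le r\,\ell(C^*)-\frac{t_m}K+\frac{\Lambda\beta}P\Pi(X)-g(X)&&\text{[by (4) and (5)]}\\
&\le r\,\omega(C^*)+r\,g(C^*)-g(X)+\frac{\Lambda\beta}P\Pi(X)-\frac{\beta}{2K\Lambda}&&\text{[by (2) and Lemma 3(2)].}
\end{aligned}
$$

Substituting the value of P gives (3).

Now suppose the ξ_j are independent and uniform. Given the earlier rounds, a bet is won with probability p. It therefore preserves the expectations of both g(x) and Π(x). The number of rounds is bounded, so Exp[g(x)] = 0 and Exp[Π(x)] = 1. Taking expectations in (3) finishes the proof. □

The cover C depends on the bets, but (3) involves only sums over the fixed sets X and C\*. This is why fairness of the individual bets suffices.

## 4 Vertex Cover in Hypergraphs and Covering Programs

Consider a feasible system of constraints

$$\sum_{x\in C}A_{ix}\ge b_i$$

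with nonnegative integer data, at most r ≥ 2 nonzero coefficients in each row, and B = Σ_i b_i. Vertex Cover in hypergraphs of rank r, that is, Set Cover with frequency r, is the case where A is a 0/1 matrix and every b_i is 1.

We use the knapsack-cover inequalities of Carr et al. [7]. For Z ⊆ X let b_i(Z) = max(0, b_i − Σ_{x∈Z} A_{ix}).

**Select** returns δ_Z(x) = Σ_i min(A_{ix}, b_i(Z)) for x ∉ Z, and 0 for x ∈ Z.

**Remove** orders Z_{m+1} \ Z_m arbitrarily. It returns Z_m together with the shortest prefix that completes it to a cover. No further elements are removed.

**Theorem 5:** *This scheme is steady and r-effective with slack, with K = 2, Θ = 0 and Λ = B.*

**Proof:** The values δ_Z(x) are integers between 0 and B, and they do not increase as Z grows.

Fix Z = Z_j with j ≤ m, and let D = Σ_i b_i(Z) > 0. Any cover receives at least b_i(Z) from the terms of row i in δ_Z. Hence OPT(δ_Z) ≥ D. Each row has at most r nonzero terms, so δ_Z(X) ≤ rD. Therefore

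$$rD-\delta_Z(C)\ge\delta_Z(X\setminus C).$$

Let y be the last element of the prefix. The set C \ {y} contains Z and violates some row i. That row contributes at most (b_i(Z) − 1) + b_i(Z) ≤ r·b_i(Z) − 1 to δ_Z(C). Every other row k contributes at most r·b_k(Z). Therefore

$$rD-\delta_Z(C)\ge1.$$

Averaging the two inequalities gives (1). □

Let N be the total number of rows, columns and nonzero coefficients. Select takes O(log N) time. Remove takes O(log² N) time by binary search. Both have nearly linear work.

## 5 The Feedback Vertex Set Problem

Let G be a simple graph. A cover is now a set of vertices that meets every cycle. Each vertex x of an inclusion-minimal cover C has a *private cycle*, which meets C only in x.

### 5.1 A Weight Function with Slack

Degree weights are 2-effective, but they can have no slack. We add weight on two kinds of small subgraphs.

In this subsection F = (V,E) is a nonempty simple graph of minimum degree at least 2, with degree function d. A *branch vertex* has degree at least 3. A *chain* is a path, possibly closed, whose ends are branch vertices and whose inner vertices have degree 2.

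- A *loop* is a cycle with at most one branch vertex.
- A *centre* Q is either one vertex of degree 4, or two vertices of degree 3 joined by a chain. Let H(Q) be the union of the chains with an end in Q. We call H(Q) a *knot* if all its vertices outside Q have degree 2 within H(Q).

Knots are counted once for each centre. For a knot H, put δ_H(x) = d_H(x) − 1 on H and 0 elsewhere. Define

$$\delta(x)=\big(3d(x)-2\big)+3\cdot|\{\text{loops through }x\}|+\sum_{\text{knots }H}\delta_H(x).\tag{6}$$

Loops are edge-disjoint. An edge lies in at most six knots, since its chain has two ends and each end belongs to at most three centres. Thus

$$2d(x)\le\delta(x)\le11\,d(x).\tag{7}$$

**Lemma 6:** *For every knot H, OPT(δ_H) ≥ 2. For every minimal cover C of F, δ_H(C) ≤ 4.*

**Proof:** The graph H is connected and Σ_{x∈H}(d_H(x) − 2) = 2. Its cyclomatic number is therefore 2. Deleting a vertex x lowers this number by at most d_H(x) − 1, which proves the first claim.

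Call a vertex of H a *gate* if it has an edge outside H. At most four chains have exactly one end in Q, and each gate is the other end of two of them. So there are at most two gates, and each lies on a cycle of H that avoids the other.

Let A = C ∩ V(H), and fix a private cycle for each vertex of A. We have δ_H(C) = |A| + Σ_{x∈A∩Q}(d_H(x) − 2).

Suppose the private cycles of all non-gates in A lie in H. Delete the vertices of A from H one at a time, gates first. Each deletion destroys a cycle, so it lowers the cyclomatic number. Hence |A| ≤ 2 and δ_H(C) ≤ 4.

Otherwise, the private cycle of some non-gate leaves H. It passes through two gates u and v, neither of which belongs to C. Add an edge uv to H, obtaining H⁺ with cyclomatic number 3. Every vertex of A has a private cycle in H⁺, so |A| ≤ 3.

If Q ⊄ A, then δ_H(C) ≤ |A| + 1 ≤ 4. If Q ⊆ A, then A = Q, because H⁺ − Q is a forest. Again δ_H(C) ≤ 4. □

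**Lemma 7:** *Every minimal cover C of F satisfies*

$$2\cdot\mathrm{OPT}(\delta)-\delta(C)\ge\frac14\Big(|C|+\sum_{x\in V\setminus C}(d(x)-2)\Big).$$

**Proof:** For each tree T of F − C, let e_T ≥ 2 be the number of edges leaving T. Then

$$\sum_{x\in T}(d(x)-2)=e_T-2.$$

Choose a private cycle for each x ∈ C, and assign x to the tree containing the rest of that cycle. Let k_T be the number of vertices assigned to T. Then e_T ≥ 2k_T and Σ_T k_T = |C|.

We compare twice the optimum with the weight of C separately for each part of (6). This suffices because the optimum of a sum is at least the sum of the optima, the Decomposition Observation of [2].

*Degrees.* Write δ⁰ = 3d − 2. Since Σ_{x∈V}(d(x) − 2) = 2(|E| − |V|),

$$\delta^0(C)=6(|E|-|V|)-\sum_T(3e_T-6-4k_T).$$

Any cover C′ leaves a forest, so Σ_{x∈C′}(d(x) − 1) ≥ |E| − |V|. Moreover, |C′| is at least the number ν of trees with k_T ≥ 1. Indeed, choosing one private cycle for each such tree gives ν vertex-disjoint cycles.

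Since δ⁰ = 3(d − 1) + 1, we get OPT(δ⁰) ≥ 3(|E| − |V|) + ν. Hence 2·OPT(δ⁰) − δ⁰(C) ≥ Σ_T σ_T, where

$$\sigma_T=\begin{cases}3(e_T-2)&k_T=0,\\3e_T-4-4k_T&k_T\ge1.\end{cases}$$

*Loops.* A minimal cover has exactly one vertex on each loop. If it had two, one of them would have degree 2 and no private cycle. Thus each loop contributes 2·3 − 3 = 3.

A tree with (k_T, e_T) = (1,2) forms a loop together with its assigned vertex. Credit that loop's contribution to the tree, raising σ_T from −2 to 1.

*Knots.* By Lemma 6, every knot contributes a nonnegative amount.

Consider a tree with (k_T, e_T) = (2,4). Its branch vertices form a centre Q. The graph H(Q) consists of T and its four outgoing edges, two to each assigned vertex. It is therefore a knot H with δ_H(C) = 2, and it contributes at least 2. Credit this to the tree, raising σ_T from 0 to at least 2.

Different trees receive credits from different loops and knots. We now check that every tree has

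$$\sigma_T\ge\tfrac14(k_T+e_T-2).$$

This is immediate for k_T = 0 and for the two credited cases. In the remaining cases it is equivalent to 11e_T ≥ 17k_T + 14. That inequality holds for k_T = 1 with e_T ≥ 3, for k_T = 2 with e_T ≥ 5, and for k_T ≥ 3 with e_T ≥ 2k_T. Summing over T proves the lemma. □

### 5.2 The Removal Loop in Parallel

**Lemma 8:** *Given a cover A of G and a set B ⊆ A, we can find a cover A′ with A \ B ⊆ A′ ⊆ A from which no further vertex of B can be removed. This can be done in deterministic NC, or in expected polylogarithmic time with nearly linear expected work.*

**Proof:** Subdivide every edge of G, and let N be the number of vertices in the resulting graph. Remove from A the vertices of B of degree at most 1.

A *region* is a component of the subdivided graph minus the current cover. Its *mass* is its number of vertices. A vertex of A ∩ B is *free* if its neighbors lie in distinct regions, which is exactly the condition for it to be removable. A vertex that is not free never becomes free.

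Order the regions by mass, breaking ties consistently. For a free vertex x, call its last neighboring region its *home*, and let M(x) be the mass of that region. The vertex *claims* its other neighboring regions, whose total mass is D(x) ≥ 1.

One iteration is as follows. Group the free vertices by ⌊log₂ D(x)⌋, and process the groups in decreasing order. In each group, choose a maximal set of vertices whose claims are disjoint from one another and from all claims chosen earlier in this iteration. Then remove all chosen vertices from A.

The result is still a cover. To see this, contract the regions, and direct edges from a claimed region to its claimant and from a claimant to its home. Every node has out-degree at most 1, so any cycle would be directed. But the order of regions strictly increases along directed paths.

Suppose x is still free after the iteration. It claimed a region R that was also claimed by a chosen vertex y with D(y) ≥ D(x)/2. The region R merges with all of y's claims and with y's home, whose mass is at least that of R. Its mass therefore grows by at least D(y) ≥ D(x)/2.

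The regions neighboring x remain distinct, and none loses mass. Write D, M for the old values at x and D′, M′ for the new ones. Then D′ ≥ D and D′ + M′ ≥ D + M + D/2.

- If M ≤ 2D, then D′ + M′ ≥ (7/6)(D + M).
- If M > 2D, then D′ ≥ min(3D/2, M) = 3D/2. The two terms correspond to whether or not the new home contains the old one.

In both cases D(D + M) grows by a factor of at least 7/6. It never exceeds N², so after O(log N) iterations no free vertex remains.

Each iteration computes connected components and O(log N) maximal independent sets in intersection graphs of claims. Luby's deterministic algorithm [19] finds these in NC. His random-priority algorithm takes O(log N) expected steps. Each step has nearly linear work if we compute the best priority at each region, without constructing the intersection graph. □

### 5.3 The Scheme

**Select** takes F to be the 2-core of G − Z, the maximal subgraph of minimum degree at least 2. It returns (6) on F and 0 elsewhere.

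**Remove** starts with C = Z_{m+1}. For j = m, …, 1, it applies Lemma 8 to C with B = Z_{j+1} \ Z_j.

**Theorem 9:** *This scheme is steady and 2-effective with slack, with K = 180, Θ = 44 and Λ = 11n.*

**Proof:** The 2-core can only shrink as Z grows. Inequality (7) therefore gives steadiness and the bound on Λ. If Z is not a cover, then F contains a cycle, so OPT(δ_Z) > 0.

After step j of Remove, the current cover contains Z_j, and none of its elements outside Z_j is removable. Later steps change it only within Z_j. Thus, for the final C, the set C_j = C \ Z_j is a minimal cover of G − Z_j. It is consequently a nonempty minimal cover of the corresponding 2-core.

Write δ = δ_{Z_j}. If δ(x) ≥ 44, then (7) gives d(x) ≥ 4 and d(x) − 2 ≥ δ(x)/22. By Lemma 7,

$$2\cdot\mathrm{OPT}(\delta)-\delta(C)\ge\frac{|C_j|}4+\frac1{88}\,\delta\big(\{x\notin C:\delta(x)\ge44\}\big).$$

Since |C_j|/4 ≥ (1 + 44|C_j|)/180, inequality (1) follows. □

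Select takes polylogarithmic time and nearly linear work. To find the 2-core, take a spanning forest. The core consists of the non-tree edges together with the minimal subtrees spanning their endpoints, and these are found by Euler tours. Chains and loops are found using connected components. Testing whether a centre gives a knot requires only the ends of at most five chains.

## 6 A Generic Deterministic r-Approximation Algorithm

We derandomize by maintaining polynomially many runs whose bets almost balance. Treat K as a constant, and let m̄ = O(log² P) be the bound on the number of rounds from Lemma 3. Choose a prime

$$q\ge2n\,\bar m^2(r+1)^2P^2$$

of polynomial size. Each run has 2n *statistics*: g(x)/(Λβ) and Π(x)/P for every x ∈ X.

**Algorithm ParallelCover** (X, f, ω)

> Start q copies of Algorithm Rounds with the parameters and settling rule of Section 3, numbered 0, …, q−1
> In each round
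> &emsp;For all u, v ∈ {0, …, q−1} in parallel
> &emsp;&emsp;Try ξ = ((ui + v) mod q)/q in run i
> &emsp;&emsp;For each statistic, compute its change averaged over all runs
> &emsp;Keep the pair (u,v) minimizing the sum of squares of these averages
> Return the lightest of the q covers

Runs that have finished keep their statistics unchanged.

**Theorem 10:** *Given a steady scheme that is r-effective with slack, with constant K, Algorithm ParallelCover is a deterministic r-approximation. It makes poly(n, Λ, r) parallel runs, each with O(log²(2nΛ)) calls to Select and one call to Remove. Apart from these calls and the computation of β, each round takes O(log(2nΛr)) time on poly(n, Λ, r) processors.*

**Proof:** Fix the state of all runs just before the bets of one round. In one run, the change in one statistic has the form

$$c\,(\mathbf1[\xi<p]-p),\qquad 0\le c\le1,$$

where c and p are already determined. For g(x)/(Λβ), the coefficient is s_j(x)/(Λβ), which is at most 1 by Lemma 3. For Π(x)/P, it is Π(x)/(pP), which is at most 1 by rule (b). If there is no bet, take c = 0.

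For uniformly random u and v, the values of ξ in different runs are pairwise independent and uniform on {0, 1/q, …, (q−1)/q}. Each change has mean at most 1/q in absolute value and variance at most 1/4. Its average over the runs thus has second moment at most 1/(4q) + 1/q² ≤ 1/q.

The chosen pair therefore has sum of squares at most 2n/q. Over all rounds, the average of each statistic moves by at most

$$\bar m\sqrt{2n/q}\le\frac1{(r+1)P}.$$

At the end, the average of Π(X)/n is at most 2. The average of r·g(C\*) − g(X) is at most nΛβ/P = β/(8KΛ). Averaging (3) over the runs bounds the average cover weight by

$$r\cdot\mathrm{OPT}(\omega)+\frac{\beta}{8K\Lambda}(1+2-4)<r\cdot\mathrm{OPT}(\omega).$$

The lightest cover satisfies the same bound. Choosing (u,v) requires only sums and a minimum over polynomially many numbers, which gives the stated time. □

Combining Theorems 4 and 10 with the schemes of Theorems 5 and 9 gives the following.

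**Corollary 12:** *Weighted Feedback Vertex Set has a deterministic NC 2-approximation. It also has a randomized algorithm with expected ratio at most 2, expected polylogarithmic time, and expected work (|V| + |E|)·polylog |V|.*

**Corollary 13:** *Consider 0/1 covering programs of size N, with nonnegative integer data, at most r ≥ 2 nonzero coefficients per row, and total demand B ≤ poly(N). They have a deterministic r-approximation in O(log³ N) time on polynomially many processors. Neither the time bound nor the degree of the polynomial depends on r. Expected ratio r is achievable in the same time with N·polylog N work. In particular, these bounds hold for weighted Vertex Cover in hypergraphs of rank r.*
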